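# EXACT MINIMAX ERRORS OF AVERAGED PARALLEL PROXIMAL METHODS FOR A CLASS OF STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel algorithms of Sakurai, Jimba, and Iiduka see an optimization problem only through the mean of the users' constrained proximal steps. We determine how close to the solution any deterministic method with this information can get in $N$ rounds. We assume that the dimension is at least $4N+2$, the objectives are strongly convex, each constrained step is the proximal step of the constrained objective, and the initial distance and the multipliers are bounded. If all users but one are unconstrained and hold squared distances to points, then two rounds of individual steps give the solution, whereas the minimax error for means has order $N^{-2}$. We find this error exactly for every $N$, in terms of a discrete brachistochrone. We also find the exact error for the whole class, which has order $N^{-1}$. If all users but one are unconstrained and smooth, we find the error up to factors depending only on the number of users. In particular, no linear rate can be guaranteed.

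**Keywords.** Brachistochrone; Lower bound; Oracle complexity; Parallel algorithm; Proximal point algorithm.

**2020 Mathematics Subject Classification.** 65K05, 90C25, 90C60.

## 1. INTRODUCTION

This paper concerns the limits of parallel methods for minimizing $f_1+\dots+f_I$ over the common fixed points of $T_1,\dots,T_I$, where user $i$ holds the convex function $f_i$ and the firmly nonexpansive mapping $T_i$. Put

$$S_\gamma:=\frac1I\sum_{i=1}^I T_i\circ\operatorname{Prox}_{\gamma f_i}\qquad(\gamma>0).$$

The Krasnosel'skiĭ-Mann type and Halpern type algorithms of Sakurai, Jimba, and Iiduka [15] are

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)S_{\gamma_n}(x_n)\quad\text{and}\quad x_{n+1}=\alpha_n\bar x+(1-\alpha_n)S_{\gamma_n}(x_n),\tag{1.1}$$

where $\bar x$ is a fixed anchor. Theorem 3.1(i) of [15] gives strong convergence of the first algorithm under strong convexity, without a rate. The network in [15] transmits every user's step, but both algorithms keep only the mean. In the unconstrained case, the same is true of FedProx [11] and its extrapolated version [10]. We ask how fast any method built on $S_\gamma$ can be, and what is lost by keeping only the mean.

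Earlier complexity results give a method access to each proximity operator separately. For nonsmooth strongly convex problems, the distance to the solution can then be made $O(N^{-1})$ [4]. Lower bounds for this model appear in [16], and the optimal leading constant for two functions appears in [5]. If one of two functions is smooth and strongly convex, Douglas-Rachford splitting converges linearly [12], so that model has no polynomial lower bound in this case. Exact minimax values are known for gradient oracles [6, 7, 8]. Upper bounds for averaged proximal steps come from smoothing [14, 17].

We work with Problem 2.1 below, in dimension at least $4N+2$. The objectives are $\mu$-strongly convex, the constraints are absorbed into the proximal steps, the initial distance is at most $R$, and the multipliers have size at most $\sigma$. For deterministic methods that evaluate $S_\gamma$ at $N$ adaptively chosen points and step sizes, we prove the following.

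- Suppose that all users but one are unconstrained and hold functions $\frac\mu2\|\cdot-z_i\|^2$. We compute the minimax error exactly (Theorem 3.1). It is asymptotic to $\frac{\pi\sqrt{I-1}}{I}\cdot\frac{\sigma}{\mu N^2}$, although two rounds of individual steps solve these problems.
- We compute the minimax error of the whole class exactly (Theorem 3.2). It is asymptotic to $\sigma/(\sqrt2\mu N)$, and projecting a known point onto an intersection of polyhedra is already a worst case. This order is expected from [5, 16]; the new part is the exact value.
- Suppose that all users but one are unconstrained and have $L$-Lipschitz gradients. For fixed $I$, the minimax error has the order of $\min\{R,\ \sigma/(\mu N),\ \sigma\sqrt{L/\mu}/(\mu N^2)\}$ (Theorem 3.3).

To our knowledge, the two exact values and the loss of linear convergence through averaging are new. One algorithm, with two choices of parameters, attains both exact values. On the first two classes, the worst-case errors of (1.1) are at least of order $N^{-1}$ and $N^{-1/2}$, respectively, for all parameters (Proposition 3.1).

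The lower bounds use linear terms that cancel in the sum of the objectives. These terms are invisible in the mean, but they displace each user's proximal step in proportion to its step size. We choose them so that a step of any size reveals only one new piece of a nonsmooth function.

## 2. MATHEMATICAL PRELIMINARIES

### 2.1. Notation and definitions.

Throughout, $H$ is a real Hilbert space, $N\ge1$, $I\ge2$, and $\mathscr I:=\{1,\dots,I\}$. We write $P_C$ and $\iota_C$ for the metric projection onto, and the indicator function of, a nonempty closed convex set $C$, and we put $t_+:=\max\{t,0\}$. A function $h$ is *$\mu$-strongly convex* if $h-\frac\mu2\|\cdot\|^2$ is convex. For a proper, lower semicontinuous, convex $h$,

$$y=\operatorname{Prox}_{\gamma h}(x)\iff (x-y)/\gamma\in\partial h(y).$$

We refer to [2] for standard facts of convex analysis. We also use the following form of Nesterov's accelerated gradient method.

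**Proposition 2.1.** [3, Theorem 4.4] *Let $F$ be convex with an $\ell$-Lipschitz gradient and a minimizer $x'$. Starting from $x$ and using $n$ gradient evaluations, the accelerated gradient method finds $y$ with $F(y)-F(x')\le2\ell\|x-x'\|^2/(n+1)^2$.*

### 2.2. Main problem.

Fix $x_0\in H$ and $\mu,R,\sigma>0$.

**Problem 2.1.** Suppose that

- (A1) $f_i\colon H\to\mathbb R$ is continuous and $\mu$-strongly convex, and $T_i=P_{C_i}$ $(i\in\mathscr I)$;
- (A2) $T_i\circ\operatorname{Prox}_{\gamma f_i}=\operatorname{Prox}_{\gamma h_i}$ for all $\gamma>0$, where $h_i:=f_i+\iota_{C_i}$ $(i\in\mathscr I)$;
- (A3) there are $x^\star\in H$ and $g_i\in\partial h_i(x^\star)$ with $\sum_ig_i=0$, $\frac1I\sum_i\|g_i\|^2\le\sigma^2$, and $\|x_0-x^\star\|\le R$.

Find $x^\star$, which is the unique minimizer of $\sum_if_i$ over $\bigcap_i\operatorname{Fix}(T_i)$.

Condition (A2) holds if $C_i=H$. It also holds for every $C_i$ if $f_i=\frac\mu2\|\cdot-z_i\|^2$. Problem 2.1 is a special case of [15, Problem 2.1], so our lower bounds apply to that problem as well.

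Let $\mathscr P(\infty)$ be the class of all instances of Problem 2.1. For $L\in[\mu,\infty)$, let $\mathscr P(L)$ be the subclass in which, for every $i\ge2$, $C_i=H$ and $f_i$ has an $L$-Lipschitz gradient.

An *averaging method* knows $x_0,\mu,L,R,\sigma,I$, and $N$. In round $k=1,\dots,N$, it chooses $x_k\in H$ and $\gamma_k>0$ and receives $S_{\gamma_k}(x_k)$. It then outputs $\hat x\in H$. Each choice may be an arbitrary function of the earlier answers, with no restriction on memory or on linear spans. The *minimax error* is

$$\mathscr E_N(L):=\inf_{\text{averaging methods}}\ \sup_{\mathscr P(L)}\|\hat x-x^\star\|.$$

In a *randomized* averaging method, the choices are measurable functions of the earlier answers and a random seed.

**Remark 2.1.** In $\mathscr P(\mu)$, each $f_i$ with $i\ge2$ equals $\frac\mu2\|\cdot-z_i\|^2$ up to a constant. One round of individual steps reveals $z_2,\dots,z_I$. If $z$ is their mean, user 1 returns $x^\star=\operatorname{Prox}_{h_1/((I-1)\mu)}(z)$ in the second round.

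For $\Lambda>0$, define

$$\Phi(\Lambda):=\left(\frac1{R^2}+\frac{\mu^2\Lambda^2}{\sigma^2}\right)^{-1/2}.$$

Replacing $(f_i,\gamma,\sigma,L)$ by $(f_i/\mu,\mu\gamma,\sigma/\mu,L/\mu)$, we take $\mu=1$ in all proofs.

## 3. PROPOSED PARALLEL ALGORITHM AND LOWER BOUNDS

### 3.1. One general user and quadratic users.

The following averaging method attains both exact values.

---

**Algorithm 1** Accelerated averaging algorithm

**Require:** $c_1,\dots,c_N>0$, $\ d_1,\dots,d_N\ge0$, $\ \nu\ge1$, $\ \Lambda>0$

1. $\Sigma_k:=c_1+\dots+c_k$ and $w_k:=(c_k^2+d_k^2)/2$ for $1\le k\le N$; $\ \Sigma_0:=w_0:=a_0:=0$
2. $c_0:=\sigma^2\Sigma_N/(\mu R\Lambda)^2$, $\ u_0:=x_0$, $\ U_0:=c_0x_0$, $\ V_0:=0$
3. **for** $k=1$ to $N$ **do**
4. $\quad a_k:=a_{k-1}+w_{k-1}+c_k(c_0+\Sigma_{k-1})+d_k(d_1+\dots+d_{k-1})$
5. $\quad x_k:=(a_{k-1}x_{k-1}+w_{k-1}u_{k-1}+c_kU_{k-1}+d_kV_{k-1})/a_k$, $\quad\gamma_k:=w_k/(\nu\mu a_k)$
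6. $\quad u_k:=S_{\gamma_k}(x_k)-(x_k-S_{\gamma_k}(x_k))/(\mu\gamma_k)$
7. $\quad U_k:=U_{k-1}+c_ku_k$, $\quad V_k:=V_{k-1}+d_ku_k$
8. **end for**
9. **return** $\hat x:=U_N/(c_0+\Sigma_N)$

---

The parameters for $\mathscr P(\mu)$ come from the convex program

$$B_N:=\max\left\{\sum_{k=1}^Nc_k\ :\ c_k^2+d_k^2\le2(d_1+\dots+d_k)\quad(1\le k\le N)\right\}.\tag{3.1}$$

To interpret it, let a particle move $c_k$ to the right and $d_k$ downward in the $k$th unit of time. The constraint bounds its speed by the speed acquired in falling under unit gravity. Thus (3.1) is a discrete form of the classical problem of quickest descent to a vertical line, whose solution is half an arch of a cycloid.

**Assumption 3.1.** The pair $(c_k,d_k)_{k=1}^N$ solves (3.1), $\nu=I$, and $\Lambda=IB_N/\sqrt{I-1}$.

**Theorem 3.1.** *If $\dim H\ge4N+2$, then*

$$\mathscr E_N(\mu)=\left(\frac1{R^2}+\frac{I^2}{I-1}\cdot\frac{\mu^2B_N^2}{\sigma^2}\right)^{-1/2},\qquad \frac{N^2}\pi\le B_N\le\frac{(N+1)(N+1+\log N)}\pi.$$

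*Under Assumption 3.1, Algorithm 1 has at most this error on $\mathscr P(\mu)$ in every dimension. If $H$ is separable and infinite-dimensional, no randomized averaging method has a smaller worst-case expected error on $\mathscr P(\mu)$.*

#### 3.1.1. Proof of Theorem 3.1.

We begin with the program (3.1).

**Lemma 3.1.** *The maximum in (3.1) is attained and satisfies the bounds in Theorem 3.1. Every maximizer has $c_k,d_k>0$ and*

$$w_k=d_1+\dots+d_k,\qquad\frac{d_k}{c_k}=\sum_{j=k}^N\frac1{c_j},\qquad\sum_{k=1}^N\frac{d_k^2}{c_k}=B_N.\tag{3.2}$$

*Proof.* The constraints bound $d_1,c_1,d_2,c_2,\dots$ successively, so the feasible set is compact. The point $c_k=0$, $d_k=1$ is strictly feasible. Hence a maximizer has Karush-Kuhn-Tucker multipliers $\lambda_k\ge0$ with

$$\lambda_kc_k=1,\qquad\lambda_kd_k=\sum_{j\ge k}\lambda_j.$$

It follows that $\lambda_k,c_k,d_k>0$ and that all constraints are active. This gives the first two identities. They imply

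$$\sum_k\frac{d_k^2}{c_k}=\sum_kd_k\sum_{j\ge k}\frac1{c_j}=\sum_j\frac{w_j}{c_j}=\frac12\sum_j\left(c_j+\frac{d_j^2}{c_j}\right),$$

which gives the third.

For the lower bound on $B_N$, consider the cycloid

$$(X(t),Y(t)):=\frac{N^2}{\pi^2}\left(\frac{\pi t}N-\sin\frac{\pi t}N,\ 1-\cos\frac{\pi t}N\right)\qquad(0\le t\le N).$$

Its speed is $\sqrt{2Y(t)}$, and $Y$ is increasing. Its increments over the intervals $[k-1,k]$ are therefore feasible in (3.1), so $B_N\ge X(N)=N^2/\pi$.

For the upper bound, put $\omega:=\pi/(2N+2)$, $\beta_k:=\cot k\omega$, and $\lambda'_k:=\beta_k-\beta_{k+1}>0$. Note that $\beta_{N+1}=0$. Adding the slacks of the constraints with weights $\lambda'_k/2$ gives

$$B_N\le\sum_k\left(c_k+\beta_kd_k-\frac{\lambda'_k}2(c_k^2+d_k^2)\right)\le\sum_k\frac{1+\beta_k^2}{2\lambda'_k}=\frac12\sum_k(\cot\omega+\cot k\omega).$$

Since $\cot t\le1/t$ on $(0,\pi/2]$, the last expression is at most $(N+1+\log N)/(2\omega)$. ∎

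In Algorithm 1, $x_k$ and $\hat x$ are convex combinations of the $u_j$, and $u_k$ is an affine combination of $x_k$ and $S_{\gamma_k}(x_k)$. The algorithm thus commutes with translations, and we take $x^\star=0$ when analyzing it. Define

$$y_{k,i}:=\operatorname{Prox}_{\gamma_kh_i}(x_k),\qquad u_{k,i}:=y_{k,i}+g_i-\frac{x_k-y_{k,i}}{\gamma_k},$$

so that $u_k=\frac1I\sum_iu_{k,i}$. Terms with a zero coefficient at $k=0$ are read as zero. The next lemma weights the subgradient inequalities as in Güler's accelerated proximal point method [9].

**Lemma 3.2.** *For every instance of Problem 2.1 and all admissible parameters of Algorithm 1,*

$$\sum_{k=1}^N\Big\langle u_{k,i},\ w_{k-1}u_{k-1}+c_kU_{k-1}+d_kV_{k-1}+\frac{w_k(u_{k,i}-g_i)-w_{k-1}(u_{k-1,i}-g_i)}\nu\Big\rangle\le0\tag{3.3}$$

*for each $i\in\mathscr I$, and*

$$2\sum_{k=1}^N\langle u_k,\ c_kU_{k-1}+d_kV_{k-1}+w_ku_k\rangle=\|U_N\|^2-\|U_0\|^2+\|V_N\|^2.\tag{3.4}$$

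*Moreover, $\|\hat x-x^\star\|\le\Phi(\Lambda)$ whenever*

$$\|U_N\|^2-\|U_0\|^2\le\sigma^2\Sigma_N^2/\Lambda^2.\tag{3.5}$$

*Proof.* The function $\psi_i:=h_i-\frac12\|\cdot\|^2-\langle g_i,\cdot\rangle-h_i(0)$ is convex and nonnegative. It satisfies $\psi_i(0)=0$ and $-u_{k,i}\in\partial\psi_i(y_{k,i})$. Put $A_k:=a_k+w_k/\nu$. Then $A_0=0$, and $A_k\ge A_{k-1}$ because $\nu\ge1$. The definitions of $u_{k,i}$ and $\gamma_k$ give

$$A_ky_{k,i}=a_kx_k+\frac{w_k}\nu(u_{k,i}-g_i).\tag{3.6}$$

Apply the subgradient inequality at $y_{k,i}$ to the points $y_{k-1,i}$ and $0$, with weights $A_{k-1}$ and $A_k-A_{k-1}$. This yields

$$\langle u_{k,i},A_ky_{k,i}-A_{k-1}y_{k-1,i}\rangle\le A_{k-1}\psi_i(y_{k-1,i})-A_k\psi_i(y_{k,i}).$$

Summing over $k$ and using (3.6) and step 5 proves (3.3). Identity (3.4) follows by expanding $\|U_k\|^2+\|V_k\|^2$ with step 7.

Finally, $\|U_0\|\le c_0R$ and $\sigma^2\Sigma_N^2/\Lambda^2=c_0R^2\Sigma_N$. Hence (3.5) implies $\|\hat x\|^2\le c_0R^2/(c_0+\Sigma_N)=\Phi(\Lambda)^2$. ∎

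**Lemma 3.3.** *Under Assumption 3.1, Algorithm 1 satisfies $\|\hat x-x^\star\|\le\Phi(\Lambda)$ on $\mathscr P(\mu)$.*

*Proof.* From $g_1=-\sum_{i\ge2}g_i$, we get $\|g_1\|^2\le(I-1)(I\sigma^2-\|g_1\|^2)$, that is,

$$\|g_1\|^2\le(I-1)\sigma^2.\tag{3.7}$$

For $i\ge2$ we have $\psi_i=0$, and so $u_{k,i}=0$. Thus $u_{k,1}=Iu_k$. Since $\nu=I$ and $w_k-w_{k-1}=d_k$, inequality (3.3) for $i=1$ becomes

$$\sum_k\langle u_k,\ c_kU_{k-1}+d_kV_{k-1}+w_ku_k-d_kg_1/I\rangle\le0.$$

By (3.4) and (3.7),

$$\|U_N\|^2-\|U_0\|^2\le\frac2I\langle V_N,g_1\rangle-\|V_N\|^2\le\frac{\|g_1\|^2}{I^2}\le\frac{(I-1)\sigma^2}{I^2}.$$

This is (3.5), because $\Sigma_N=B_N$. ∎

For the lower bounds, we translate so that $x_0=0$ instead. Consider an instance on a Euclidean space $E$ of dimension $D>N$. We call it a *chain* if there are subspaces $\{0\}=E_0\subset E_1\subset\dots\subset E_N$ with $\dim E_k=k$ and

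$$S_\gamma(E_{k-1})\subset E_k\qquad\text{for all }\gamma>0\text{ and }1\le k\le N.$$

The following lemma is the resisting oracle argument of [13], adapted to $S_\gamma$.

**Lemma 3.4.** *Suppose that a chain with solution $x^\star$ satisfies the conditions defining $\mathscr P(L)$, and that $\dim H\ge D+N+1$. Then $\mathscr E_N(L)\ge\operatorname{dist}(x^\star,E_N)$.*

*Proof.* Write $f_i=\frac12\|\cdot\|^2+\varphi_i$. For a linear isometry $J\colon E\to H$, consider the functions $\frac12\|\cdot\|^2+\varphi_i\circ J^*$ and the sets $(J^*)^{-1}(C_i)$. These data split over $JE\oplus(JE)^\perp$. They form an instance of $\mathscr P(L)$ with solution $Jx^\star$, multipliers $Jg_i$, and averaged mapping

$$S^J_\gamma(x)=\frac x{1+\gamma}+J\left(S_\gamma(J^*x)-\frac{J^*x}{1+\gamma}\right).\tag{3.8}$$

Take an orthonormal basis $q_1,\dots,q_D$ of $E$ whose first $k$ members span $E_k$ for each $k\le N$. We define $J$ while running a given method. After its $k$th query, choose a unit vector $Jq_k$ orthogonal to $x_1,\dots,x_k$ and to $Jq_1,\dots,Jq_{k-1}$. Answer by (3.8), with $J^*x_k$ replaced by

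$$\zeta_k:=\sum_{j<k}\langle x_k,Jq_j\rangle q_j\in E_{k-1}.$$

By the chain property, this answer uses $J$ only on $E_k$.

When the method has produced $\hat x$, complete the orthonormal family $(Jq_j)$ with vectors orthogonal to $x_1,\dots,x_N,\hat x$. Then $J^*x_k=\zeta_k$ for every $k$, so all answers were correct. Since $J^*\hat x\in E_N$, we have $\|\hat x-Jx^\star\|\ge\|J^*\hat x-x^\star\|\ge\operatorname{dist}(x^\star,E_N)$. ∎

The next lemma tells us when a projection ignores the later vertices of a polytope.

**Lemma 3.5.** *Let $\zeta,v_1,\dots,v_{N+1}\in E$ and $1\le k\le N$. Then $P_K(\zeta)=P_{K^k}(\zeta)$ in each of the following cases:*

(i) *$K$ and $K^k$ are the convex hulls of $\{v_j\}_{j\le N+1}$ and $\{v_j\}_{j\le k}$, and $\langle v_j-v_k,\zeta\rangle\le\langle v_j-v_k,v_l\rangle$ whenever $l\le k<j$;*

(ii) *$K$ and $K^k$ are the convex cones generated by these sets, and $\langle v_j-v_k,\zeta\rangle\le0\le\langle v_j-v_k,v_l\rangle$ whenever $l\le k<j$.*

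*Proof.* Let $p:=P_{K^k}(\zeta)$. In both cases, $\langle v_j,\zeta-p\rangle\le\langle v_k,\zeta-p\rangle$ for $j>k$. Hence the variational inequality that characterizes $p$ extends from $K^k$ to $K$. ∎

The hard instances for Theorems 3.1 and 3.2 share a frame. As in [6, 8], it consists of orthogonal vectors whose lengths are matched to the coefficients of the algorithm. Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and put

$$\rho:=\frac{\sigma\sqrt{\Sigma_N}}\Lambda,\qquad\ell_j:=\frac\rho{\sqrt{c_j}},\qquad p_j:=Re_0+\ell_je_j\quad(1\le j\le N),\qquad p_{N+1}:=Re_0.$$

Set $x^\star:=-Re_0$ and $E_k:=\operatorname{span}\{p_1,\dots,p_k\}$. The vector $e_0/R-\sum_je_j/\ell_j$ spans the orthogonal complement of $E_N$ and has inner product $-1$ with $x^\star$. Therefore,

$$\operatorname{dist}(x^\star,E_N)=\Big(R^{-2}+\sum_j\ell_j^{-2}\Big)^{-1/2}=\Phi(\Lambda).\tag{3.9}$$

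We will specify vectors $p_{j,i}$ $(1\le j\le N+1,\ i\in\mathscr I)$ satisfying

$$\frac1I\sum_ip_{j,i}=p_j,\qquad\langle p_{j,i},e_0\rangle=R,\tag{3.10}$$

and use the instance

$$f_i(x):=\frac12\|x\|^2+\max_j\langle p_{j,i},x\rangle,\qquad C_i:=E.\tag{3.11}$$

All terms of the maximum agree at $x^\star$. Hence the vectors $g_i:=p_{N+1,i}-Re_0$ belong to $\partial f_i(x^\star)$, and their sum is zero. With $K_i:=\operatorname{conv}\{p_{j,i}\}_j$, the optimality condition for the proximal step gives

$$\operatorname{Prox}_{\gamma f_i}(x)=\frac{x-\gamma P_{K_i}(x/\gamma)}{1+\gamma}.\tag{3.12}$$

**Lemma 3.6.** *Under Assumption 3.1, if $\dim H\ge4N+2$, then $\mathscr E_N(\mu)\ge\Phi(\Lambda)$.*

*Proof.* Let $E:=\mathbb R^{N+1}$, $b_k:=\sum_{j=k}^N\ell_j^2$, and $b_{N+1}:=0$. Define

$$g_1:=-I\sum_{k=1}^N\frac{b_k}{\ell_k}e_k,\qquad p_{j,1}:=Re_0+g_1+I(p_j-Re_0),$$

and, for $i\ge2$, define $g_i:=-g_1/(I-1)$ and $p_{j,i}:=Re_0+g_i$. Then (3.10) holds. For $i\ge2$, the maximum in (3.11) is a linear function. By (3.2), $b_k=\rho^2d_k/c_k$, and

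$$\frac1I\sum_i\|g_i\|^2=\frac{\|g_1\|^2}{I-1}=\frac{I^2\rho^2}{I-1}\sum_k\frac{d_k^2}{c_k}=\frac{I^2\rho^2B_N}{I-1}=\sigma^2.$$

Thus (3.11) satisfies the conditions defining $\mathscr P(\mu)$.

For $l\le k<j$, the vector $p_{j,1}-p_{k,1}=I(p_j-p_k)$ is orthogonal to $E_{k-1}$, and

$$\langle p_{j,1}-p_{k,1},p_{l,1}\rangle=I^2(b_k-b_j-\delta_{lk}\ell_k^2)\ge0,\tag{3.13}$$

where $\delta_{lk}$ is the Kronecker symbol. Let $x\in E_{k-1}$ and $\gamma>0$. By Lemma 3.5(i), $P_{K_1}(x/\gamma)$ is a convex combination $\sum_{j\le k}\lambda_jp_{j,1}$. The same coefficients represent $P_{K_i}(x/\gamma)$ for $i\ge2$, because those sets are singletons. By (3.10) and (3.12),

$$S_\gamma(x)=\frac{x-\gamma\sum_{j\le k}\lambda_jp_j}{1+\gamma}\in E_k.\tag{3.14}$$

The instance is a chain, and Lemma 3.4 and (3.9) finish the proof. ∎

It remains to treat randomized methods.

**Lemma 3.7.** *Under Assumption 3.1, if $H$ is separable and infinite-dimensional, every randomized averaging method satisfies $\sup_{\mathscr P(\mu)}\mathbb E\|\hat x-x^\star\|\ge\Phi(\Lambda)$.*

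*Proof.* Fix $\varepsilon\in(0,1)$, and multiply the $g_i$ in the preceding construction by $1+\varepsilon$. This replaces $\sigma$ by $(1+\varepsilon)\sigma$ and makes the inner products in (3.13) strictly positive. Take $q_1,\dots,q_{N+1}$ as in Lemma 3.4. By Lemma 3.5(i), there is $\eta>0$ such that, for every $k\le N$,

$$|\langle\zeta,q_j\rangle|\le\eta\ \text{ for all }j\ge k\quad\Longrightarrow\quad P_{K_1}(\zeta)=P_{K_1^k}(\zeta).\tag{3.15}$$

Run the method with modified answers: in round $k$, use (3.8) and (3.12) with $K_1$ replaced by $K_1^k$. The differences of the vertices of $K_1^k$ lie in $E_k$, so $P_{K_1^k}(\zeta)$ depends only on the projection of $\zeta$ onto $E_k$. By the formula in (3.14), the modified answer involves $J$ only through $Jq_1,\dots,Jq_k$.

We choose nonrandom vectors $Jq_1,\dots,Jq_{N+1}$ successively, as distinct members of a fixed orthonormal sequence in $H$. When $Jq_k$ is to be chosen, the random queries of rounds $l\le\min\{k,N\}$ are already defined, and so is $\hat x$ if $k=N+1$. An orthonormal sequence converges weakly to zero. We may therefore choose $Jq_k$ so that, outside an event of probability at most $\varepsilon/(N+1)$,

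$$|\langle x_l/\gamma_l,Jq_k\rangle|\le\eta\quad(l\le\min\{k,N\}),$$

and also $|\langle\hat x,Jq_k\rangle|\le\varepsilon$ if $k=N+1$.

With probability at least $1-\varepsilon$, all these inequalities hold. On that event, (3.15) shows that the modified answers are the true ones, and

$$\|\hat x-Jx^\star\|\ge|\langle x^\star,q_{N+1}\rangle|-\varepsilon=\Phi(\Lambda)-\varepsilon.$$

Apply this with $\sigma/(1+\varepsilon)$ in place of $\sigma$, and let $\varepsilon\to0$. ∎

Lemmas 3.1, 3.3, 3.6, and 3.7 prove Theorem 3.1.

### 3.2. General users.

We now allow every user to be nonsmooth or constrained. Define positive numbers $t_k$ and $s_k$ by

$$t_1=s_1=1,\qquad t_{k+1}(t_{k+1}-1)=\frac{(t_k+1)^3}{t_k},\qquad s_{k+1}=\Big(1+\frac1{t_k}\Big)s_k.$$

**Assumption 3.2.** The parameters are $c_k=t_k/s_k^2$, $d_k=0$, $\nu=1$, and $\Lambda=\Lambda_N:=\sqrt{(t_N+1)^3/(2t_N)}$.

**Theorem 3.2.** *If $\dim H\ge4N+2$, then*

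$$\mathscr E_N(\infty)=\left(\frac1{R^2}+\frac{\mu^2\Lambda_N^2}{\sigma^2}\right)^{-1/2},\qquad\sqrt2N\le\Lambda_N=\sqrt2N+O(\log(N+1)).$$

*Under Assumption 3.2, Algorithm 1 has at most this error on $\mathscr P(\infty)$ in every dimension. The minimax error is unchanged if the class is restricted in either of the following ways:*

(i) *$C_i=H$ for all $i\in\mathscr I$;*

(ii) *$f_i=\frac\mu2\|\cdot-x_0\|^2$ and $C_i$ is a polyhedron for all $i\in\mathscr I$.*

#### 3.2.1. Proof of Theorem 3.2.

The recursion can be written as

$$(t_{k+1}-\tfrac12)^2=(t_k+\tfrac32)^2+1+1/t_k.$$

Hence $2\le t_{k+1}-t_k\le2+1/t_k$. This gives $2N-1\le t_N=2N+O(\log(N+1))$, and the estimates for $\Lambda_N$ follow. The definitions and induction on $k$ also give

$$s_k(s_{k+1}-s_k)=\frac1{c_k},\qquad\Sigma_k=\frac{t_k(t_k+1)}{2s_k^2}=\frac{t_{k+1}(t_{k+1}-1)}{2s_{k+1}^2},\qquad\Lambda_N^2=\Sigma_Ns_{N+1}^2.\tag{3.16}$$

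**Lemma 3.8.** *Under Assumption 3.2, Algorithm 1 satisfies $\|\hat x-x^\star\|\le\Phi(\Lambda_N)$ on $\mathscr P(\infty)$.*

*Proof.* Take $x^\star=0$. Put $r_{k,i}:=g_i-u_{k,i}+u_k$ for $1\le k\le N$, and $r_{N+1,i}:=g_i$. These vectors have mean zero over $i$. The $k$th term of (3.3) equals

$$\big\langle u_k+(g_i-r_{k,i}),\ (c_kU_{k-1}+w_ku_k)-(w_kr_{k,i}-w_{k-1}r_{k-1,i})\big\rangle.$$

The mixed products vanish when we average over $i$. Using (3.4), summation by parts, and $2w_k=c_k^2$, we obtain

$$\|U_N\|^2-\|U_0\|^2\le\frac1I\sum_i\sum_{k=1}^Nc_k^2\langle r_{k,i},r_{k+1,i}-r_{k,i}\rangle.$$

For any $r,r'\in H$, Young's inequality and (3.16) give

$$c_k^2\langle r,r'-r\rangle\le c_k^2\left(\frac{t_k}{2(t_k+1)}\|r'\|^2-\frac{t_k-1}{2t_k}\|r\|^2\right)=\frac{\Sigma_k}{s_{k+1}^2}\|r'\|^2-\frac{\Sigma_{k-1}}{s_k^2}\|r\|^2.$$

The sum over $k$ telescopes. Therefore $\|U_N\|^2-\|U_0\|^2\le\sigma^2\Sigma_N/s_{N+1}^2=\sigma^2\Sigma_N^2/\Lambda_N^2$, which is (3.5). ∎

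**Lemma 3.9.** *If $\dim H\ge4N+2$, every averaging method has worst-case error at least $\Phi(\Lambda_N)$ on each of the subclasses* (i) *and* (ii) *of Theorem 3.2.*

*Proof.* Take $x_0=0$, and use the frame of (3.9) with the parameters of Assumption 3.2. Let $E:=\mathbb R^{N+1}\oplus\mathbb R^2$. Choose unit vectors $\xi_1,\dots,\xi_I$ in the second summand with $\sum_i\xi_i=0$, and set

$$p_{j,i}:=p_j+\rho s_j\xi_i.$$

Then (3.10) holds, and $g_i=\rho s_{N+1}\xi_i$ has norm $\sigma$ by (3.16). For $l\le k<j$, the vector $p_{j,i}-p_{k,i}$ is orthogonal to $E_{k-1}+\mathbb Re_0$. The first identity in (3.16) gives

$$\langle p_{j,i}-p_{k,i},p_{l,i}\rangle=\rho^2\big(s_l(s_j-s_k)-\delta_{lk}/c_k\big)\ge0.\tag{3.17}$$

(i) Consider the instance (3.11), and let $x\in E_{k-1}$. By Lemma 3.5(i), $P_{K_1}(x/\gamma)=\sum_{j\le k}\lambda_jp_{j,1}$. A rotation of $\mathbb R^2$ sends every $p_{j,1}$ to $p_{j,i}$ and fixes $x$. Hence $P_{K_i}(x/\gamma)=\sum_{j\le k}\lambda_jp_{j,i}$ with the same coefficients, and (3.14) holds.

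(ii) Let $f_i:=\frac12\|\cdot\|^2$ and

$$C_i:=\{x\in E:\langle p_{j,i},x-x^\star\rangle\le0\ \text{ for all }j\}.$$

The normal cone of $C_i$ at $x^\star$ is the cone $K'_i$ generated by the $p_{j,i}$, so $g_i=x^\star+p_{N+1,i}\in\partial h_i(x^\star)$. Let $x\in E_{k-1}$ and $v:=x/(1+\gamma)$. Moreau's decomposition gives

$$T_i(\operatorname{Prox}_{\gamma f_i}(x))=v-P_{K'_i}(v+Re_0).$$

By Lemma 3.5(ii), (3.17), and the same rotations, the last projection equals $\sum_{j\le k}\lambda_jp_{j,i}$ with coefficients independent of $i$. Hence $S_\gamma(x)=v-\sum_{j\le k}\lambda_jp_j\in E_k$.

Both instances are chains, and the embedding in Lemma 3.4 preserves (i) and (ii). The conclusion follows from (3.9). ∎

### 3.3. One general user and smooth users.

The next theorem describes the passage between the two exact values.

**Theorem 3.3.** *There are constants $\kappa_I,\kappa'_I>0$, depending only on $I$, such that, for $L\in[\mu,\infty)$ and $\dim H\ge4N+2$,*

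$$\kappa_I\,\Psi\le\mathscr E_N(L)\le\kappa'_I\,\Psi,\qquad\text{where }\ \Psi:=\min\left\{R,\ \frac\sigma{\mu N},\ \frac{\sigma\sqrt{L/\mu}}{\mu N^2}\right\}.$$

#### 3.3.1. Proof of Theorem 3.3.

Theorem 3.2 gives $\mathscr E_N(L)\le\min\{R,\sigma/N\}$. The remaining upper bound combines a bias estimate with the smoothing technique of [14, 17].

**Lemma 3.10.** *We have $\mathscr E_N(L)\le2\cdot104^2\,\sigma\sqrt{IL}/N^2$.*

*Proof.* Let $F_\gamma$ be the mean of the Moreau envelopes of the $h_i$ with parameter $\gamma$. Its gradient $(\mathrm{Id}-S_\gamma)/\gamma$ is $1/\gamma$-Lipschitz. Since $S_\gamma$ is $1/(1+\gamma)$-Lipschitz, $F_\gamma$ is $1/(1+\gamma)$-strongly convex. Let $x(\gamma)$ be its minimizer.

Write $y_i:=\operatorname{Prox}_{\gamma h_i}(x(\gamma))=x(\gamma)-\gamma\hat g_i$. Then $\hat g_i\in\partial h_i(y_i)$ and $\sum_i\hat g_i=0$. Put $M:=\sum_i\langle\hat g_i-g_i,y_i-x^\star\rangle$. Strong monotonicity, and cocoercivity of $\nabla f_i$ for $i\ge2$, give

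$$M\ge\sum_i\|y_i-x^\star\|^2\ge I\|x(\gamma)-x^\star\|^2,\qquad LM\ge\sum_{i\ge2}\|\hat g_i-g_i\|^2.$$

By (3.7), which uses only (A3), $\sum_i\|g_1-g_i\|^2=I\|g_1\|^2+\sum_i\|g_i\|^2\le I^2\sigma^2$. Since $\sum_i(\hat g_i-g_i)=0$,

$$M=-\gamma\sum_i\langle\hat g_i-g_i,\hat g_i\rangle\le-\gamma\sum_i\langle\hat g_i-g_i,g_i\rangle=\gamma\sum_{i\ge2}\langle\hat g_i-g_i,g_1-g_i\rangle\le\gamma I\sigma\sqrt{LM}.$$

Thus $\|x(\gamma)-x^\star\|\le\beta\gamma$, where $\beta:=\sigma\sqrt{IL}$.

By Lemma 3.8 with $N=1$, one round gives $\hat x_0$ with $\|\hat x_0-x^\star\|\le\sigma/2\le2\beta$. For $j\ge1$, obtain $\hat x_j$ from $\hat x_{j-1}$ by $26\cdot2^j$ accelerated gradient steps on $F_{4^{-j}}$. This function is $\frac12$-strongly convex. By Proposition 2.1, the stage multiplies the distance to $x(4^{-j})$ by at most $\sqrt8/26<1/9$. By induction,

$$\|\hat x_j-x^\star\|\le\tfrac19(8+1)\beta4^{-j}+\beta4^{-j}=2\beta4^{-j}.$$

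Computing $\hat x_j$ takes at most $52\cdot2^j$ rounds in total. Output $\hat x_j$ for the largest $j$ with $52\cdot2^j\le N$, or $\hat x_0$ if there is none. In both cases $2^j>N/104$, which proves the claim. ∎

For the lower bound, we distribute the links of a path between two users, as in [1, 16]. The new ingredient is a sawtooth linear term, which lets one user own many consecutive links without revealing them.

**Lemma 3.11.** *Let $m$ be an integer with $1\le m\le N$, and suppose that $m=1$ or $10Im^2\le L$. If $\dim H\ge4N+2$, then*

$$\mathscr E_N(L)\ge\frac1{14I}\min\left\{R,\ \frac{\sigma m}{12IN^2}\right\}.$$

*Proof.* Take $x_0=0$. Put $n:=\lceil2N/m\rceil\ge2$ and $D:=mn$, so that $2N\le D\le3N$. Let $q_1,\dots,q_D$ be the standard basis of $E:=\mathbb R^D$, and let $E_k:=\operatorname{span}\{q_1,\dots,q_k\}$.

Write each index as $j=(b(j)-1)n+r(j)$, with $1\le b(j)\le m$ and $1\le r(j)\le n$. Let $\omega_j:=n^{-1/2}$ if $r(j)\in\{1,n\}$, and $\omega_j:=1$ otherwise. Define

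$$v_j:=\omega_jq_j-\omega_{j+1}q_{j+1}\quad(1\le j<D),\qquad\mathscr J:=\{n,2n,\dots,(m-1)n\},\qquad G:=\sum_j\frac{r(j)}{\omega_j}q_j,$$

$$Z:=I\sum_j\frac{2m-b(j)}{\omega_j^2},\qquad x^\star:=\sum_j\frac{2m-b(j)}{Z\omega_j}q_j,\qquad\theta_j:=\frac IZ\sum_{l>j}\frac{2m-b(l)}{\omega_l^2}\in[0,1].$$

We have $Z=I(3n-2)m(3m-1)/2$, so $2Inm^2\le Z\le\frac92Inm^2$. Direct calculation gives

$$(\langle v_j,G\rangle,\langle v_j,x^\star\rangle)=\begin{cases}(-1,\ 0)&(j\notin\mathscr J),\\(n-1,\ 1/Z)&(j\in\mathscr J),\end{cases}\qquad Ix^\star-\omega_1q_1+\sum_{j=1}^{D-1}\theta_jv_j=0.\tag{3.18}$$

Let $C_i:=E$ and $f_i:=\frac12\|\cdot\|^2+\varphi_i$, where $\varphi_i:=0$ for $i\ge3$ and

$$\varphi_1(x):=-\langle G+\omega_1q_1,x\rangle+\sum_{j\notin\mathscr J}\langle v_j,x\rangle_+,\qquad\varphi_2(x):=\langle G,x\rangle+\frac Z2\sum_{j\in\mathscr J}\theta_j\langle v_j,x\rangle_+^2.$$

The vectors $v_j$ with $j\in\mathscr J$ are orthogonal and have squared norm $2/n$. Hence $\nabla f_2$ has Lipschitz constant at most $1+2Z/n\le10Im^2$. If $m=1$, the constant is $1$. In both cases it is at most $L$.

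*The solution.* By (3.18), the vectors

$$g_1:=x^\star-G-\omega_1q_1+\sum_{j\notin\mathscr J}\theta_jv_j,\qquad g_2:=x^\star+G+\sum_{j\in\mathscr J}\theta_jv_j,\qquad g_i:=x^\star\quad(i\ge3)$$

belong to $\partial f_i(x^\star)$ and sum to zero. We have

$$\|x^\star\|^2\le\frac{2m}{IZ}\le\frac1N,\qquad\|G\|^2\le3mn^3\le9Nn^2,\qquad\Big\|\sum_{j\in\mathscr J}\theta_jv_j\Big\|^2\le N.$$

Thus $\|g_i\|\le4n\sqrt N$ for $i\ge2$, and $\|g_i\|\le4In\sqrt N\le12IN^{3/2}/m$ for all $i$. Every coordinate of $x^\star$ is at least $m/Z\ge1/(14IN)$, so $\operatorname{dist}(x^\star,E_N)\ge1/(14I\sqrt N)$.

*The chain property.* Let $x\in E_{k-1}$ and $\gamma>0$. Delete from $\varphi_1$ and $\varphi_2$ the summands with $j\ge k$. The proximal points $y_1,y_2$ of the resulting objectives satisfy

$$(1+\gamma)y_1=x+\gamma\Big(G+\omega_1q_1-\sum_{j<k,\ j\notin\mathscr J}\lambda_jv_j\Big),\qquad(1+\gamma)y_2=x-\gamma\Big(G+\sum_{j<k,\ j\in\mathscr J}\lambda_jv_j\Big),$$

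with $\lambda_j\in[0,1]$ for $j\notin\mathscr J$.

Let $j\ge k$, so that $\langle v_j,x\rangle=0$. If $j\notin\mathscr J$, then $\langle v_j,G\rangle=-1$. The only other term in the first bracket that can meet $v_j$ is $\omega_1q_1$ when $j=1$, or $-\lambda_{k-1}v_{k-1}$ when $j=k\ge2$. It contributes at most $1$, so $\langle v_j,y_1\rangle\le0$. If $j\in\mathscr J$, then $(1+\gamma)\langle v_j,y_2\rangle=-\gamma(n-1)<0$.

The deleted summands are nonnegative and vanish at these points. Hence $y_1$ and $y_2$ are also the proximal points of $f_1$ and $f_2$. The vector $G$ cancels in the mean, so $S_\gamma(x)\in E_k$.

*Scaling.* Replacing $f_i$ by $t^2f_i(\cdot/t)$ multiplies $x^\star$ and the $g_i$ by $t$, and preserves strong convexity, smoothness, and the chain property. Take $t:=\min\{R\sqrt N,\ \sigma m/(12IN^{3/2})\}$ and apply Lemma 3.4. ∎

The largest $m$ allowed in Lemma 3.11 is at least $\min\{N,\frac12\sqrt{L/(10I)}\}$. Together with Lemma 3.10, this proves Theorem 3.3.

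### 3.4. Krasnosel'skiĭ-Mann type and Halpern type algorithms.

Finally, tuning the algorithms (1.1) cannot give the rates of Algorithm 1.

**Proposition 3.1.** *Let $\dim H\ge4$, and fix $\bar x\in H$, $(\alpha_n)\subset[0,1]$, and $(\gamma_n)\subset(0,\infty)$. Each algorithm in (1.1) satisfies*

$$\sup_{\mathscr P(\mu)}\|x_N-x^\star\|\ge\frac12\min\left\{R,\frac\sigma{2I\mu N}\right\},\qquad\sup_{\mathscr P(\infty)}\|x_N-x^\star\|\ge\frac12\min\left\{R,\frac\sigma{\mu\sqrt{2N}}\right\}.$$

*Proof.* Take $x_0=0$ and a unit vector $e\perp\bar x$. In each case, let $r$ be the minimum on the right-hand side. The solution will be $re$.

For the first bound, let $f_i:=\frac12\|\cdot-z_i\|^2$, with $z_1:=(r+\sigma)e$, $z_2:=(r-\sigma)e$, and $z_i:=re$ for $i\ge3$. Let $C_1:=\{x:\langle x,e\rangle\le r\}$, and let $C_i:=H$ otherwise. Then (A3) holds with $g_i=re-z_i$. Put $\Delta(x):=r-\langle x,e\rangle$ and $\tau:=\gamma/(1+\gamma)$. If $\Delta(x)\ge0$, then

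$$\Delta(S_\gamma(x))\ge\max\{(1-\tau)\Delta(x),\ \tau\sigma/I\}\ge\min\left\{\Big(1-\frac1{2N}\Big)\Delta(x),\ r\right\}.$$

Since $\Delta(x_0)=\Delta(\bar x)=r$, induction gives $\Delta(x_N)\ge(1-\frac1{2N})^Nr\ge r/2$.

For the second bound, choose unit vectors $\xi_i\perp e,\bar x$ with $\sum_i\xi_i=0$, and choose $\theta\in(0,\pi/2)$ with $\sin^2\theta=1/(2N)$. Let $f_i:=\frac12\|\cdot\|^2$ and

$$C_i:=\{x:\langle e\sin\theta+\xi_i\cos\theta,\ x-re\rangle\ge0\}.$$

Then (A3) holds with $g_i=-r\xi_i\cot\theta$. If $x$ is orthogonal to all $\xi_i$ and $v:=x/(1+\gamma)$, then

$$S_\gamma(x)=v+\frac{(r-\langle v,e\rangle)_+}{2N}e.$$

By induction, $x_n$ is orthogonal to all $\xi_i$ and $0\le\langle x_n,e\rangle\le nr/(2N)$. Hence $\|x_N-re\|\ge r/2$. ∎

## 4. CONCLUSION

We determined how far the parallel scheme of [15] can be accelerated on Problem 2.1 by deterministic methods that use only the mean of the users' steps, in dimension at least $4N+2$. With one general user and squared distances for the others, the exact minimax error is given by a discrete brachistochrone and has order $N^{-2}$. For the whole class, it is given by a scalar recursion and has order $N^{-1}$. Algorithm 1 attains both values, and the original algorithms attain neither order. With one general user and smooth unconstrained users, averaging rules out a uniform linear rate.

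Our upper bounds rely on (A1) and (A2), so the minimax error for general firmly nonexpansive $T_i$ is not determined here. For randomized methods, we determined the minimax error only on $\mathscr P(\mu)$, in separable infinite-dimensional spaces.
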